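# Time Reversal of Stochastic Evolution Equations with State-Dependent Noise in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model in a Hilbert space produces samples by running a stochastic evolution equation backward in time. Lim et al. identified the reverse generator when the noise does not depend on the state, taking the existence of the score and of the reverse diffusion as given. We strengthen their theorem in two steps. For monotone equations with Lipschitz, possibly degenerate, state-dependent noise, we prove that the reversal has an integrable drift if and only if the score exists, and we identify its equation. For a class of semilinear equations with elliptic state-dependent noise, we then remove every hypothesis on the score: it exists, and the reverse equation has a pathwise unique strong solution of finite energy. In the parabolic case this holds for every data distribution with a second moment.

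## 1 Introduction

Diffusion models for functional data rest on two equations in a Hilbert space $H$,

$$dX_t=B_t(X_t)dt+G_t(X_t)dW_t,\qquad dY_t=[-B_{T-t}+S_{T-t}](Y_t)dt+G_{T-t}(Y_t)dV_t. \tag{1}$$

The first corrupts the data. The second contains the *score operator* $S$ and should reproduce the reversal $\widehat X_t=X_{T-t}$. The time-reversal formula of Lim et al. [1, Theorem 2.1] connects the two equations when $G_t$ is constant on $H$.

Three questions remain. The first is whether the formula holds for state-dependent noise, an extension suggested but not proved in [1, Appendix B.2]. The second is whether the score exists. In infinite dimensions this can fail even for smooth elliptic noise (Example 3.3). The third is whether the reverse equation determines its solution, which is needed before one can conclude that running it samples the data.

**Contributions** We address these questions without stationarity and with unbounded drift operators.

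- We prove a necessary and sufficient condition for time reversal of monotone equations with state-dependent noise (Theorem 2.1). It needs no density, ellipticity or entropy bound.
- For nonlinear, multiplicative perturbations of the two models in [1], we prove that the score exists and that the reverse equation is strongly well posed (Theorem 3.1). The perturbations need not be small.
- We deduce that samplers sharing an initial value and a noise path converge to the same sample as their score errors vanish (Corollary 3.2).

## 2 A Criterion for Time Reversal under State-Dependent Noise

We fix the forward equation, define its score operator, and state the criterion.

### 2.1 Preliminaries: Monotone Stochastic Evolution Equations

**Basic Setting** Let $H$ and $K$ be separable Hilbert spaces and $W$ a cylindrical Wiener process on $K$. The $\Lambda$-Wiener process of [1] corresponds to $K=\Lambda^{1/2}H$. Throughout, $X_0\sim\pi$ is independent of $W$ and $\mathbb E|X_0|^2<\infty$. We write $\mu_t$ for the law of $X_t$, and $a_t=G_tG_t^*$.

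Equations are tested against a countable set $\mathcal D\subset H$ with dense span. With $B^\varphi=\langle B,\varphi\rangle$, the forward equation reads

$$\langle X_t,\varphi\rangle=\langle X_0,\varphi\rangle+\int_0^tB_r^\varphi(X_r)dr+M_t^\varphi,\qquad M_t^\varphi=\int_0^t\langle G_r(X_r)^*\varphi,dW_r\rangle. \tag{2}$$

The reverse equation is read in the same way.

**Assumption (M)** Let $E\subset H\subset E^*$ be a Gelfand triple, with $E$ separable and reflexive and $\mathcal D\subset E$. The coefficients are Borel. The map $B_t:E\to E^*$ is hemicontinuous, and for some $q>1$, $\delta>0$ and $L<\infty$,

$$\langle B_t(x)-B_t(y),x-y\rangle\le L|x-y|^2,\qquad \langle B_t(x),x\rangle\le L(1+|x|^2)-\delta|x|_E^q,$$

$$|B_t(x)|_{E^*}\le L(1+|x|_E^{q-1}).$$

The map $G_t:H\to\mathcal L_2(K,H)$ is $L$-Lipschitz, and $\|G_t(0)\|_{\mathcal L_2}\le L$.

Under (M) there is a unique continuous solution [2; 3, Chapter 4]. It is Markov, and

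$$\mathbb E\sup_t|X_t|^2+\mathbb E\int_0^T|X_t|_E^q\,dt<\infty.$$

It is Lipschitz in mean square with respect to its starting point, and Itô's formula holds for the squared norm.

### 2.2 Score Operator and Time-Reversal Criterion

**Score Operator** We say that *the score exists* if, for each $\varphi\in\mathcal D$, there is a Borel function $S_t^\varphi(x)$ with $\int_s^T\|S_t^\varphi\|_{L^1(\mu_t)}dt<\infty$ for all $s>0$, such that for a.e. $t$,

$$\int\langle Df,a_t\varphi\rangle\,d\mu_t=-\int fS_t^\varphi\,d\mu_t,\qquad f\in\mathcal{FC}_b^\infty. \tag{3}$$

For a positive smooth density $p_t$ on $\mathbb R^d$, this gives $S_t=p_t^{-1}\operatorname{div}(a_tp_t)$. For state-independent noise, $S_t^\varphi$ is the logarithmic derivative of $\mu_t$ along $a_t\varphi$.

**Theorem 2.1** (Time-Reversal Criterion). *Under (M), the following are equivalent.*

*(i) The score exists.*

*(ii) For each $\varphi\in\mathcal D$ there is a process $b^\varphi$, progressive for the filtration of $\widehat X$, such that $\mathbb E\int_0^t|b_r^\varphi|dr<\infty$ for $t<T$ and $\langle\widehat X_t,\varphi\rangle-\int_0^tb_r^\varphi dr$ is a martingale on $[0,T)$ in that filtration.*

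*In that case*

$$b_t^\varphi=(-B^\varphi_{T-t}+S^\varphi_{T-t})(\widehat X_t)\qquad dt\otimes\mathbb P\text{-a.e.}, \tag{4}$$

*and, on an extension of the probability space, $\widehat X$ solves the reverse equation in (1) on $[0,T)$.*

The proof is in Appendix B. By Itô's formula, the reverse generator on cylinder functions over $\mathcal D$ is

$$\tfrac12\operatorname{Tr}(a_{T-t}D^2f)+\langle -B_{T-t}+S_{T-t},Df\rangle.$$

For state-independent noise this is the formula of [1]. There the covariance is written $G_tG_t^*\Lambda$, which agrees with ours when $G_t$ and $\Lambda$ commute.

## 3 Well-Posed Diffusion Models with State-Dependent Noise

We now replace condition (i) by conditions on the coefficients and the data, and obtain a stronger conclusion. Assumption (M) is not imposed here, so space-time white noise is allowed.

### 3.1 Forward Equation

Let $K=\ell^2$, with basis $(e_i)$ and partial derivatives $\partial_i$. Let $H\supset K$ be the sequence space with norm $|x|^2=\sum_i\lambda_ix_i^2$, where $0<\lambda_i\le1$. The set $\mathcal D$ consists of the coordinate functionals. Let $Ae_i=-\alpha_ie_i$, where $\inf_i\alpha_i>0$ and $\sum_i\lambda_i\alpha_i^{\epsilon-1}<\infty$ for some $\epsilon\in(0,1)$. Consider

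$$dX_t=[AX_t+F_t(X_t)]dt+G_t(X_t)dW_t,\qquad F_t=-\nabla U+f_t,\quad G_t=I+\Gamma_t. \tag{5}$$

Put $\gamma=\bigotimes_iN(0,1/(2\alpha_i))$ and $w_i=\alpha_i\lambda_i^{-1/2}$. Let $m$ be the probability measure proportional to $e^{-2U}\gamma$.

**(H1)** $U\in C^1(H)$ is bounded below, and $\nabla U=(\partial_iU)_i$ is Lipschitz from $H$ to $K$. The derivatives $\partial_i\partial_jU$ exist and are Lipschitz on $H$, uniformly in $i,j$.

**(H2)** The entries $f_{t,i}\in C_b^2(H)$ and $\Gamma_{t,ij}\in C_b^3(H)$ are norm-continuous in $t$, and

$$\sum_iw_i\sup_t\|f_{t,i}\|_{C_b^2}+\sum_{i,j}w_iw_j\sup_t\|\Gamma_{t,ij}\|_{C_b^3}<\infty. \tag{6}$$

The operators $G_t(x)$ are invertible on $K$, with uniformly bounded inverses.

**(H3)** There is a coupling of $X_0\sim\pi$ and $X_0'\sim m$ such that $\mathbb E|e^{tA}(X_0-X_0')|_K^2<\infty$ for all $t>0$.

If $e^{tA}$ maps $H$ boundedly into $K$ for $t>0$, then (H3) holds for *every* $\pi$ with a second moment. Under (H1) and (H2), equation (5) has a unique continuous mild solution, which is Markov and has bounded second moments [4, Chapters 7 and 9].

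**Adjoint Coefficients** Let $(\kappa_{ij})$ be the matrix of $GG^*-I$ on $K$. Set $\ell_i(x)=-2\alpha_ix_i-2\partial_iU(x)$ and $\delta_i=\partial_i+\ell_i$. Suppressing $t$, define

$$\bar F_i=-\partial_iU-f_i+\sum_j\delta_j\kappa_{ij},\qquad c=\frac12\sum_{i,j}\delta_i\delta_j\kappa_{ij}-\sum_i\delta_if_i. \tag{7}$$

These series converge absolutely and do not involve the data.

### 3.2 Existence of the Score and Strong Solvability

**Theorem 3.1** (Strong Time Reversal). *Assume (H1)–(H3).*

*(a) For $t>0$, the law $\mu_t$ is equivalent to $\gamma$ and $\operatorname{Ent}(\mu_t|m)<\infty$. The score exists and equals*

$$S_t^i=\ell_i+\sum_j\delta_j\kappa_{t,ij}+(G_tu_t)_i$$

*for a Borel map $u:(0,T]\times H\to K$. For $0<s<T$,*

$$\frac12\mathbb E\int_s^T|u_t(X_t)|_K^2dt=\operatorname{Ent}(\mu_s|m)-\operatorname{Ent}(\mu_T|m)+\mathbb E\int_s^Tc_t(X_t)dt<\infty. \tag{8}$$

*The reversal $\widehat X$ solves the reverse equation, which takes the form*

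$$dY_t=[AY_t+\bar F_{T-t}(Y_t)]dt+G_{T-t}(Y_t)\,[u_{T-t}(Y_t)dt+dV_t]. \tag{9}$$

*(b) Call a continuous adapted solution of (9) admissible if $\operatorname{Law}(Y_0)\ll\gamma$ and $\int_0^t|u_{T-r}(Y_r)|_K^2dr<\infty$ a.s. for every $t<T$. Two admissible solutions on one filtered space, with the same $Y_0$ and $V$, coincide.*

*(c) There is a Borel map $\Phi$ with values in $C([0,T];H)$ such that $Y=\Phi(Y_0,V)$ is the admissible solution for every cylindrical Wiener process $V$ and every independent $Y_0$ with $\operatorname{Law}(Y_0)\ll\gamma$. If $Y_0\sim\mu_T$, then $Y$ has the law of $\widehat X$, so that $Y_T\sim\pi$.*

By (8), every solution with $\operatorname{Law}(Y_t)\le C\mu_{T-t}$ for all $t<T$ is admissible. Part (c) also shows that the sampler is well defined when started from the Gaussian prior $\gamma$.

The proof is in Appendix C and uses no derivative of $u$. For two solutions, the difference of their log-likelihoods has quadratic variation $v_t=\int_0^t|u(Y^1)-u(Y^2)|_K^2dr$. A coupling argument bounds that difference by a random multiple of $\sqrt{v_t}$. The law of the iterated logarithm then forces $v=0$.

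### 3.3 Applications of Theorem 3.1

The schedule $b(t)$ in the two models of [1] is a deterministic time change, so we omit it.

**Example 3.1** (Parabolic SPDEs). Take $A=\Delta-\sigma$, with $\sigma>0$ and Neumann conditions on a cube in $\mathbb R^d$. The noise $(\sigma-\Delta)^{-k/2}dW$ corresponds to the space $K$ of order $k$ in the Sobolev scale of $A$. Let $H$ have order $r\le k$ with $r<k+1-d/2$. Then $e^{tA}:H\to K$ is bounded. Theorem 3.1 therefore covers all square-integrable data on $H$, including empirical measures.

For $d=1$ and $k=r=0$, we may take $U(x)=\int\Psi(x(\xi))d\xi$, with $\Psi$ bounded below and $\Psi'',\Psi'''$ bounded. Indeed, $\partial_i\partial_jU=\int\Psi''(x)e_ie_j$, and the eigenfunctions are uniformly bounded. This gives reaction–diffusion equations with white noise multiplied by $I+\Gamma_t(X_t)$ and a non-gradient forcing $f_t$. $\square$

**Example 3.2** (VP-SDE). Take $\alpha_i=1/2$, $\sum_i\lambda_i<\infty$ and $U=0$. Then (H3) says that $\pi$ has finite quadratic transport cost to $\gamma$ in the Cameron–Martin norm. This cost is at most $2\operatorname{Ent}(\pi|\gamma)$ by Talagrand's inequality [5], so all data of finite entropy are covered. $\square$

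**Example 3.3** (Condition (6) cannot be dropped). Take $\alpha_i=i^2$, $\lambda_i=i^{-2}$, $F=0$ and $X_0=0$. Let $G(x)=\sigma(x_1)I$ with $\sigma=2+\tanh$. Assumption (M) holds, as do all hypotheses of Theorem 3.1 except (6).

Fix $t>0$. Given $W^1$, the coordinates $X_t^i$, $i\ge2$, are independent centered Gaussians. Their variances, multiplied by $2\alpha_i$, tend to $\sigma(X_t^1)^2$. Hence

$$\frac1n\sum_{i=2}^n2\alpha_i(X_t^i)^2\longrightarrow\sigma(X_t^1)^2\quad\text{a.s.}$$

So $x_1$ is $\mu_t$-a.s. a function of the other coordinates. The measure $\nu=\sigma(x_1)^2\mu_t$ is therefore singular to all its nonzero translates along $e_1$. But (3) would imply $\|\nu(\cdot-he_1)-\nu\|_{TV}\le|h|\,\|S_t^1\|_{L^1(\mu_t)}$. Thus no score exists. By Theorem 2.1, the reversal has no integrable drift. $\square$

**Corollary 3.2** (Convergence with a Common Seed). *Assume (H1)–(H3) and fix $s\in(0,T)$. For each $n$, let $u^n:[s,T]\times H\to K$ be Borel, bounded, and Lipschitz in $x$ uniformly in $t$. Suppose that*

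$$\mathbb E\int_s^T|u_t^n-u_t|_K^2(X_t)\,dt\to0.$$

*Let $Y^n$ solve (9) with $u^n$ in place of $u$, using a common $Y_0\sim\mu_T$ and a common $V$. Then $\sup_{t\le T-s}|Y_t^n-\Phi_t(Y_0,V)|\to0$ in probability.*

## 4 Related Works

In finite dimensions, the duality method is due to Haussmann and Pardoux [6]. Millet, Nualart and Sanz [7] proved a necessary and sufficient condition when densities exist, and Theorem 2.1 is its counterpart for monotone equations without densities. The entropy method is due to Föllmer [8] and was extended in [9].

Infinite systems were reversed under local entropy conditions in [10] and by stochastic calculus of variations in [11]. The closest recent work is that of Li, Zhao and Zhu [12], who allow state-dependent trace-class noise. Their process is stationary and has an $H$-valued drift. They assume that the invariant measure has a score and, for state-dependent noise, that a finite-energy condition holds. Entropy production and stationary reversal with additive noise are studied in [13, 14]. Logarithmic derivatives are studied in [15] for invariant measures and in [16] for SPDE marginals.

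Pidstrigach, Marzouk, Reich and Wang [17] prove uniqueness for the reverse of a linear additive equation, under a support hypothesis or a density hypothesis on the data. The Hilbert-space uniqueness theorems [18, 19] concern additive noise with bounded or Hölder drift, so they do not apply to (9). Strong solvability is also related to the innovations problem [20] and to the invertibility of adapted shifts [21].

Several tools are borrowed. Lemma B.1 is the Nelson–Föllmer duality computation [8]. Lemma B.2 adapts a step of the proof of Itô's formula in [2], and Lemma B.3 is a commutator estimate in the manner of DiPerna and Lions. Lemma C.2 adds a barrier to Wang's coupling by change of measure [22]. Lemma C.4 uses the control representation of log-expectations associated with Fleming and with Boué and Dupuis; see [23]. We know of no earlier use of the iterated logarithm to obtain pathwise uniqueness from a log-likelihood estimate.

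## 5 Limitation and Conclusion

For monotone equations with Lipschitz state-dependent noise, existence of the score is exactly the condition for the reversal to have an integrable drift. Under (H1)–(H3) the score exists, and the generated sample is a function of the initial value and the noise.

Theorem 3.1 needs ellipticity along $K$ and the decay condition (6). Example 3.3 shows that (6) cannot simply be removed, but we do not claim that its weights are optimal. Pointwise multiplicative white noise is not covered. For the VP-SDE, (H3) excludes data supported in the Cameron–Martin space, so Theorem 3.1 does not contain the support-based result of [17]. Corollary 3.2 gives no rate.

## A Notation

- $|\cdot|$ is the norm of $H$. In Section 3, $|x|\le|x|_K$.
- $\mathcal L_2$ denotes the Hilbert–Schmidt operators.
- $\mathcal{FC}_b^\infty$ consists of the $C_b^\infty$ functions of finitely many continuous linear functionals.
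- $\operatorname{Ent}(\cdot|\cdot)$ is relative entropy.
- $C$ is a deterministic constant and $C(\omega)$ an a.s. finite random one. Both may change from line to line.

## B Proof of Theorem 2.1

### B.1 From the Reverse Drift to the Score

The first lemma is stated so that it also applies to (5).

**Lemma B.1.** *Let $X$ be a continuous Markov process satisfying (2), with $\mathbb E\int_0^T(|B_r^\varphi|+\|G_r\|_{op}^2)(X_r)dr<\infty$ for $\varphi\in\mathcal D$. Then (ii) implies (i) and (4).*

*Proof.* The reversal is Markov. Hence the conditional expectation of $h^{-1}\langle\widehat X_{t+h}-\widehat X_t,\varphi\rangle$ given $\widehat X_{[0,t]}$ is a function of $\widehat X_t$. For a.e. $t$ it converges to $b_t^\varphi$ in $L^1$ as $h\downarrow0$. Thus $b_t^\varphi$ is a.e. a Borel function of $(t,\widehat X_t)$, and we may define $S^\varphi$ by (4).

Let $f$ be the sine or cosine of $\langle\cdot,\psi\rangle$, with $\psi$ in the rational span of $\mathcal D$. For a partition $(t_j)$ of $[s,t]\subset(0,T]$, let $\Delta_j$ denote increments over $[t_j,t_{j+1}]$. Put $\xi=\langle X,\varphi\rangle$. Then

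$$\sum_jf(X_{t_{j+1}})\Delta_j\xi-\sum_jf(X_{t_j})\Delta_j\xi=\sum_j\Delta_jf(X)\,\Delta_j\xi.$$

Let the mesh tend to zero. By (ii), (2) and dominated convergence, the expectation of the left side tends to $-\mathbb E\int_s^t(fS_r^\varphi)(X_r)dr$. The right side tends in probability to $\int_s^t\langle Df,a_r\varphi\rangle(X_r)dr$. Its absolute value is at most

$$2\int_s^t|B_r^\varphi(X_r)|dr+\sum_j(\Delta_jf(X))^2+\sum_j(\Delta_jM^\varphi)^2.$$

Both sums converge in $L^1$. For the second, use that $M^\varphi$ is a continuous $L^2$ martingale. For the first, write it as $f(X_t)^2-f(X_s)^2-2\sum_jf(X_{t_j})\Delta_jf(X)$ and use the boundedness of $f$. The right side is therefore uniformly integrable, and its expectation converges too.

This proves (3) for a.e. $t$ and the countable family of $f$ considered. Continuity extends it to all $\psi\in H$. Fourier inversion and cutoffs extend it to $\mathcal{FC}_b^\infty$. $\square$

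### B.2 From the Score to the Reverse Drift

Write $\mathbf G_r=G_r(X_r)$, $\Delta X=X_{r+h}-X_r$ and $\Delta W=W_{r+h}-W_r$.

**Lemma B.2.** *Under (M), $\int_0^{T-h}\mathbb E|\Delta X-\mathbf G_r\Delta W|^2dr=o(h)$.*

*Proof.* Regard $x_h=h^{-1/2}\Delta X$ and $y_h=h^{-1/2}\mathbf G_r\Delta W$, extended by zero for $r>T-h$, as elements of $L^2(dr\otimes\mathbb P;H)$. For a.e. $r$ we have $X_r\in L^q(\mathbb P;E)$, so Itô's formula gives

$$\mathbb E|\Delta X|^2=\mathbb E\int_r^{r+h}\big(2\langle B_t(X_t),X_t-X_r\rangle+\|\mathbf G_t\|_{\mathcal L_2}^2\big)dt.$$

Integrate in $r$. The drift term contributes $o(h)$, by Hölder's inequality and continuity of translations in $L^q(dt\otimes\mathbb P;E)$. Hence $\|x_h\|^2$ and $\|y_h\|^2$ both tend to $\mathbb E\int_0^T\|\mathbf G_t\|_{\mathcal L_2}^2dt$.

Let $\Pi$ be the $H$-orthogonal projection onto the span of finitely many elements of $\mathcal D$. By (2), $\Pi(x_h-y_h)\to0$ in measure. The family $|y_h|^2$ is uniformly integrable, and $x_h-y_h$ is bounded in $L^2$. Hence $(x_h-y_h,\Pi y_h)_{L^2}\to0$. Moreover, $\|(I-\Pi)y_h\|$ can be made small uniformly in $h$. So $(x_h-y_h,y_h)_{L^2}\to0$, and

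$$\|x_h-y_h\|^2=\|x_h\|^2-\|y_h\|^2-2(x_h-y_h,y_h)_{L^2}\to0.\qquad\square$$

**Lemma B.3.** *Suppose that (3) holds at time $r$. Let $\zeta$ be a standard cylindrical Gaussian on $K$, independent of $X_r$. For every bounded Lipschitz $v:H\to\mathbb R$ and $\varepsilon>0$,*

$$\Big|\mathbb E\Big[v(X_r+\varepsilon\mathbf G_r\zeta)\big(\varepsilon^{-1}\langle\mathbf G_r^*\varphi,\zeta\rangle+S_r^\varphi(X_r)\big)\Big]\Big|\le\varepsilon L\operatorname{Lip}(v)\,\mathbb E|a_r(X_r)\varphi|.$$

*Proof.* First let $v\in\mathcal{FC}_b^\infty$. Projecting the argument and mollifying gives smooth cylinder maps $G^n:H\to\mathcal L_2(K,H)$ that are $L$-Lipschitz and converge pointwise to $G_r$. The function $f_n(x)=\mathbb Ev(x+\varepsilon G^n(x)\zeta)$ belongs to $\mathcal{FC}_b^\infty$. For $k\in H$, the chain rule gives

$$\big|\langle Df_n(x),k\rangle-\mathbb E\langle Dv(x+\varepsilon G^n(x)\zeta),k\rangle\big|\le\varepsilon L\operatorname{Lip}(v)|k|.$$

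Take $k=a_r(x)\varphi$, apply (3) to $f_n$, and let $n\to\infty$. The claim follows from Gaussian integration by parts, which for $G=G_r(x)$ reads

$$\mathbb E\langle Dv(x+\varepsilon G\zeta),GG^*\varphi\rangle=\varepsilon^{-1}\mathbb E[v(x+\varepsilon G\zeta)\langle G^*\varphi,\zeta\rangle].$$

A general $v$ is a pointwise limit of smooth cylinder functions with no larger supremum norm or Lipschitz constant. $\square$

*Proof of Theorem 2.1.* By Lemma B.1, it remains to assume (i) and to derive (ii) and the reverse equation. Fix $0<s<t\le T$ and a bounded Lipschitz function $g$. Let $v_r(x)$ be the expectation of $g(X_t)$ when $X$ starts from $x$ at time $r$. These functions are bounded and Lipschitz, uniformly in $r$.

In the filtration of $(X_0,W)$, the martingale $N_r=v_r(X_r)$ has the form $N_0+\int_0^r\langle Z,dW\rangle$, with $Z$ square integrable. By Lemma B.2, there is a sequence $h\downarrow0$ along which $\mathbb E|\Delta X-\mathbf G_r\Delta W|^2=o(h)$ for a.e. $r$. Along this sequence, for a.e. $r<t$,

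$$\begin{aligned}
\mathbb E\langle Z_r,\mathbf G_r^*\varphi\rangle
&=\lim h^{-1}\mathbb E[N_{r+h}\langle\mathbf G_r^*\varphi,\Delta W\rangle]\\
&=\lim h^{-1}\mathbb E[v_{r+h}(X_r+\mathbf G_r\Delta W)\langle\mathbf G_r^*\varphi,\Delta W\rangle]\\
&=-\lim\mathbb E[v_{r+h}(X_r+\mathbf G_r\Delta W)S_r^\varphi(X_r)]\\
&=-\mathbb E[N_rS_r^\varphi(X_r)].
\end{aligned}$$

The first line is Lebesgue differentiation. The second uses the Lipschitz bound and Cauchy–Schwarz. The third is Lemma B.3 with $\varepsilon=\sqrt h$. The last uses the Lipschitz bound, continuity of $N$ and dominated convergence.

Integrating over $[s,t]$ gives

$$\mathbb E\Big[g(X_t)\Big(M_t^\varphi-M_s^\varphi+\int_s^tS_r^\varphi(X_r)dr\Big)\Big]=0.$$

By (2), the expression in parentheses is a function of $X_{[s,t]}$. By the Markov property, its conditional expectation given $X_{[t,T]}$ therefore vanishes. This is (ii), with drift (4).

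Quadratic covariations are limits of sums of products of increments, so reversal preserves them. The reverse martingales thus have brackets $\int_0^t\langle a_{T-r}(\widehat X_r)\varphi,\psi\rangle dr$. The representation theorem for continuous martingales with a given bracket [4, Section 8.2] supplies $V$ on an extension of the space. $\square$

## C Proof of Theorem 3.1

### C.1 Duality on Path Space

The matrix $\kappa=\Gamma+\Gamma^*+\Gamma\Gamma^*$ inherits the summability (6), because $\inf_iw_i>0$. Also $|\ell_i(x)|\le Cw_i(1+|x|)$ and $\operatorname{Lip}(\ell_i)\le Cw_i$. The function $\partial_j\ell_i$ is bounded by $Cw_i$ and is $C$-Lipschitz. Summing in (7) gives

$$\begin{aligned}
|\bar F(x)|_K&\le C(1+|x|),&|\bar F(x)-\bar F(y)|_K&\le C(1+|x|+|y|)|x-y|,\\
|c(x)|&\le C(1+|x|^2),&|c(x)-c(y)|&\le C(1+|x|^2+|y|^2)|x-y|.
\end{aligned} \tag{10}$$

Fix $L$ such that $\|G(x)\|_{op}\le L$ and $\|G(x)-G(y)\|_{\mathcal L_2(K)}\le L|x-y|$. For $b\le T$, the *adjoint equation*

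$$dY_r=[AY_r+\bar F_{b-r}(Y_r)]dr+G_{b-r}(Y_r)d\beta_r \tag{11}$$

has locally Lipschitz coefficients of linear growth. It therefore has a pathwise unique solution on $[0,b]$.

**Lemma C.1.** *Let $0\le s<b\le T$. Let $X$ solve (5) on $[s,b]$ with $X_s\sim m$, and let $Y$ solve (11) with $Y_0\sim m$. For every Borel $\Psi\ge0$ on $C([0,b-s];H)$,*

$$\mathbb E\Psi(X_{b-\cdot})=\mathbb E\Big[\Psi(Y)\exp\int_0^{b-s}c_{b-r}(Y_r)dr\Big].$$

*Proof.* Let $\Pi_n$ project onto the first $n$ coordinates. On $\mathbb R^n=\Pi_nH$, use the coefficients $U$, $\Pi_nf$ and $\Pi_nG\Pi_n$, and the measure $m^n\propto e^{-2U}\gamma\circ\Pi_n^{-1}$. Define $\kappa^n$, $\bar F^n$ and $c^n$ from these coefficients as in (7). For large $n$ the diffusion is uniformly elliptic, since $\Pi_n\Gamma\Pi_n\to\Gamma$ uniformly in operator norm.

The forward generator is

$$\tfrac12\sum_i\delta_i\partial_i+\tfrac12\sum_{i,j}\kappa^n_{ij}\partial_i\partial_j+\sum_if_i\partial_i.$$

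In $L^2(m^n)$, the formal adjoint of $\partial_i$ is $-\delta_i$. By the product rule, the formal adjoint of the generator is $\bar{\mathscr L}^n+c^n$. Here $\bar{\mathscr L}^n$ has diffusion matrix $I+\kappa^n$ and drift $Ax+\bar F^n$.

We use a classical fact [24, Sections 6.4–6.5]. Suppose that a diffusion matrix is uniformly elliptic. Suppose also that it and its first two derivatives, and the drift and its first derivatives, are bounded, Lipschitz in space and uniformly continuous in time. Then the transition density, in its forward variables, is the fundamental solution of the formal adjoint equation.

Modify the coefficients outside a ball to meet these conditions. Likewise modify the density of $m^n$ so that it is a positive constant near infinity. The Feynman–Kac formula then identifies the adjoint transition operators with those of $\bar{\mathscr L}^n$, weighted by $\exp\int c^n$. By the Markov property, the asserted identity holds for finite-dimensional distributions, and hence on path space. The modification does not affect paths that stay in the ball. Letting the radius grow proves the identity in $\mathbb R^n$.

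Composed with $\Pi_n$, the coefficients satisfy (10) and the Lipschitz bounds on $F$ and $\Gamma$, uniformly in $n$. By (6) and dominated convergence, $F^n,\bar F^n,\Gamma^n,c^n$ converge pointwise, in $K$, $K$, $\mathcal L_2(K)$ and $\mathbb R$ respectively. Also $m^n\to m$ weakly, so the initial values can be coupled to converge a.s.

The projected linear stochastic convolutions converge uniformly in $H$, because their limit has continuous paths. Stopping on balls and applying Gronwall's lemma shows that both Galerkin solutions converge in probability, uniformly in time. We may therefore pass to the limit when $\Psi$ is bounded and continuous with bounded support. Such functions determine both measures. $\square$

### C.2 Entropy and Coupling

Let $Q$ be a solution law of (5) or (11), and call its driving noise $\beta$. Since $G$ is boundedly invertible and solutions are strong, the path generates the same filtration as its initial value together with $\beta$. We use three standard consequences of Girsanov's theorem; see [8, 23] for the first two.

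**(G1)** If a process has the same initial law and solves the equation with $d\beta$ replaced by $u\,dr+dV$, where $u$ is progressive, then its entropy relative to $Q$ is at most $\frac12\mathbb E\int|u|_K^2$.

**(G2)** Let $\operatorname{Ent}(P|Q)<\infty$, with density process $R$. There is a progressive $u$ such that $V=\beta-\int u\,dr$ is a $P$-Wiener process and, $P$-a.s.,

$$\log R_t=\log R_0+\int_0^t\langle u,dV\rangle+\frac12\int_0^t|u|_K^2dr.$$

Moreover, $\operatorname{Ent}(P|Q)=\mathbb E_P\log R_0+\frac12\mathbb E_P\int|u|_K^2$.

**(G3)** For a fixed Borel feedback $u$, solutions of the controlled equation with a.s. finite energy are unique in law, given their initial law. To see this, stop when the energy reaches $n$, remove the drift by Girsanov's theorem, and let $n\to\infty$.

The next lemma merges two paths while keeping their distance below twice its initial value. It applies with either direction of time in $G$.

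**Lemma C.2.** *Let $0\le t<\theta\le T$, let $Y$ be a continuous adapted process in $H$, and let $d\in K$ be $\mathcal F_t$-measurable. There are adapted $K$-valued processes $D$ and $z$, with $D$ continuous on $[t,\theta]$, such that*

$$dD=(AD+z)dr+[G(Y+D)-G(Y)]dV,\qquad D_t=d,\quad D_\theta=0,$$

$$\sup_r|D_r|_K\le2|d|_K,\qquad\mathbb E\int_t^\theta|z|_K^2dr\le\frac{C\,\mathbb E|d|_K^2}{\theta-t}.$$

*Proof.* Work conditionally on $\mathcal F_t$. If $d=0$, take $D=z=0$. Otherwise put

$$\eta=\frac{|D|_K^2}{4|d|_K^2},\qquad\zeta=\frac1{\theta-r}+\frac{4L^2}{1-\eta},\qquad z=-\zeta D.$$

The equation is locally Lipschitz while $\eta<1$ and $r<\theta$. Since $A\le0$ on $K$, Itô's formula gives

$$d\eta\le(L^2-2\zeta)\eta\,dr+dN,\qquad d\langle N\rangle\le4L^2\eta^2dr,$$

where $N$ is a local martingale. The drift of $(1-\eta)^{-2}$ is thus at most

$$\eta(1-\eta)^{-4}(2L^2-16L^2+12L^2)\le0.$$

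Hence $\eta$ does not reach $1$, the solution exists on $[t,\theta)$, and $\mathbb E(1-\eta_r)^{-2}\le16/9$.

The process $e^{-L^2r}(\theta-r)^{-2}\eta_r$ is also a nonnegative supermartingale. It is a.s. bounded, so $D_r\to0$ as $r\uparrow\theta$. It also gives $\mathbb E\eta_r\le C(\theta-r)^2/(\theta-t)^2$. To finish, integrate

$$|z|_K^2\le8|d|_K^2\big[\eta(\theta-r)^{-2}+16L^4(1-\eta)^{-2}\big].\qquad\square$$

**Lemma C.3.** *For $s>0$, $\operatorname{Ent}(\mu_s|m)<\infty$ and $\mu_s$ is equivalent to $\gamma$.*

*Proof.* Take the coupling in (H3) independent of $W$. Run both solutions $X$ and $X'$ with noise $W$ until time $s/2$. The mild formula and (H3) give $\mathbb E|X'_{s/2}-X_{s/2}|_K^2<\infty$.

On $[s/2,s]$, continue with $X'=X+D$ as in Lemma C.2. Then $X'_s=X_s$, and on this interval $X'$ solves (5) with the control

$$G(X')^{-1}[F(X)-F(X')+z],$$

which has finite expected energy. By (G1), the law of $X'$ has finite entropy relative to the solution of (5) started from $m$.

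By (10), $\int_0^sc_r(X'_r)dr$ is integrable. Lemma C.1, applied on $[0,s]$, shows that the reversal of $X'$ has finite entropy relative to the solution of (11) started from $m$. Projecting onto the initial value gives $\operatorname{Ent}(\mu_s|m)<\infty$.

Exchanging the two processes shows that the time-$s$ law of (5) started from $m$ is absolutely continuous with respect to $\mu_s$. By Lemma C.1 that law is equivalent to $m$, and $m$ is equivalent to $\gamma$. $\square$

### C.3 Proof of Part (a)

Fix $s\in(0,T)$ and put $\theta=T-s$. From now on, coefficients at reverse time $r$ are evaluated at $T-r$, and we omit this subscript. Let $Q$ be the law on $[0,\theta]$ of (11), with $b=T$ and $Y_0\sim m$. Fix a finite Borel version $\rho$ of $d\mu_s/dm$.

By the Markov property and Lemma C.1, the law of $\widehat X$ on $[0,\theta]$ is

$$P=\rho(Y_\theta)\exp\Big(\int_0^\theta c(Y_r)dr\Big)\,Q. \tag{12}$$

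Hence $\operatorname{Ent}(P|Q)=\operatorname{Ent}(\mu_s|m)+\mathbb E\int_s^Tc_t(X_t)dt<\infty$.

By (G2), $\widehat X$ has the coordinatewise integrable drift $AY+\bar F(Y)+G(Y)u$, for a progressive $u$ of finite expected energy. Uniqueness of the drift makes $u$ and $V$ consistent as $s$ varies. Lemma B.1 now shows that the score exists and that $u$ is a Borel function of time and state. Formulas (4) and (7) give the stated expression for $S$. Since $R_0=(d\mu_T/dm)(Y_0)$, the entropy identity in (G2) is (8). $\square$

### C.4 A Lipschitz Estimate for the Log-Likelihood

Let $Q_{t,y}$ be the law on $[t,\theta]$ of (11), with $b=T$ and $Y_t=y$. For every $y\in H$, define

$$k(t,y)=\mathbb E_{Q_{t,y}}e^{\Psi_t}\in[0,\infty],\qquad\Psi_t(Y)=\log\rho(Y_\theta)+\int_t^\theta c(Y_r)dr.$$

If $0<k(t,y)<\infty$, put $P_{t,y}=k(t,y)^{-1}e^{\Psi_t}Q_{t,y}$ and

$$g(t,y)=1+\operatorname{Ent}(P_{t,y}|Q_{t,y})+\mathbb E_{P_{t,y}}\int_t^\theta|Y_r|^2dr.$$

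Otherwise put $g(t,y)=\infty$.

**Lemma C.4.** *Fix $\theta'<\theta$. There is a constant $C$ such that, whenever $t\le\theta'$, $g(t,y)<\infty$ and $|y'-y|_K\le1$,*

$$\log k(t,y')\ge\log k(t,y)-C\,g(t,y)\,|y'-y|_K.$$

*Proof.* Write $g=g(t,y)$ and $\varepsilon=|y'-y|_K$, and work under $P_{t,y}$. By (G2), $Y$ solves (11) with a control $u$ such that $\frac12\|u\|^2=\operatorname{Ent}(P_{t,y}|Q_{t,y})$. Here $\|u\|^2=\mathbb E\int_t^\theta|u|_K^2$. Finite entropy makes $\Psi_t(Y)$ integrable, and

$$\log k(t,y)=\mathbb E\Psi_t(Y)-\tfrac12\|u\|^2.$$

Apply Lemma C.2 with $d=y'-y$, and set $Y'=Y+D$. This process starts at $y'$, ends at $Y_\theta$, and solves (11) with the control

$$u'=u+G(Y')^{-1}\big[(G(Y)-G(Y'))u+\bar F(Y)-\bar F(Y')+z\big].$$

Since $|D|_K\le2\varepsilon$ along the whole path, (10) gives

$$|u'-u|_K\le C\varepsilon(1+|u|_K+|Y|)+C|z|_K.$$

Thus $\|u'-u\|\le C\varepsilon\sqrt g$, and so $\|u'\|^2\le\|u\|^2+C\varepsilon g$. Since the endpoints agree, (10) also gives $\mathbb E|\Psi_t(Y')-\Psi_t(Y)|\le C\varepsilon g$. The Gibbs variational inequality and (G1) now yield

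$$\log k(t,y')\ge\mathbb E\Psi_t(Y')-\tfrac12\|u'\|^2\ge\log k(t,y)-C\varepsilon g.\qquad\square$$

By (12), the density process of $P$ is $R_t=k(t,Y_t)\exp\int_0^tc(Y_r)dr$, a.s. for each $t$. Therefore, $P$-a.s. for all rational $t<\theta$,

$$\log k(t,Y_t)+\int_0^tc(Y_r)dr=\log k(0,Y_0)+\int_0^t\langle u,dV\rangle+\frac12\int_0^t|u|_K^2dr. \tag{13}$$

Also, $P_{t,Y_t}$ is the conditional law of the future under $P$. Its entropy relative to $Q_{t,Y_t}$ is

$$\mathbb E_P[\log(R_\theta/R_t)\mid\mathcal F_t]=\tfrac12\mathbb E_P\Big[\int_t^\theta|u|_K^2dr\,\Big|\,\mathcal F_t\Big].$$

Hence $g(t,Y_t)$ is bounded by the martingale $\mathbb E_P[1+\int_0^\theta(|u|_K^2+|Y|^2)dr\mid\mathcal F_t]$. Doob's inequality gives

$$\sup_{t\in\mathbb Q\cap[0,\theta)}g(t,Y_t)<\infty\qquad P\text{-a.s.} \tag{14}$$

### C.5 Proof of Parts (b) and (c)

Let $Y^1,Y^2$ be admissible solutions with the same $Y_0$ and $V$. Since $\gamma$ is equivalent to $\mu_T$, (G3) shows that each has the law $P$ reweighted by a function of $Y_0$. The noise is a functional of the path, so (13) and (14) hold for both solutions. Write

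$$u^j=u(Y^j),\qquad D=Y^1-Y^2,\qquad v_t=\int_0^t|u^1-u^2|_K^2dr.$$

**Step 1: The paths are $O(\sqrt v)$ apart.** We have $D_0=0$ and

$$\begin{aligned}
dD={}&\big[AD+\bar F(Y^1)-\bar F(Y^2)+(G(Y^1)-G(Y^2))u^1+G(Y^2)(u^1-u^2)\big]dt\\
&+(G(Y^1)-G(Y^2))dV.
\end{aligned}$$

The forcing is a.s. square integrable in $K$, and the noise coefficient is Hilbert–Schmidt on $K$. So $D$ is continuous in $K$, and Itô's formula gives

$$d|D|_K^2\le\big(\chi|D|_K^2+2L|D|_K|u^1-u^2|_K\big)dt+d(\text{local martingale}).$$

Here $\chi=C(1+|Y^1|+|Y^2|+|u^1|_K)$ is a.s. integrable on $[0,\theta]$.

For $\varepsilon>0$, put $J=|D|_K^2/(v+\varepsilon)$ and $p=|u^1-u^2|_K/\sqrt{v+\varepsilon}$. The drift of $J$ is at most

$$\chi J+2Lp\sqrt J-p^2J\le\chi J+L^2.$$

Therefore $e^{-\int_0^t\chi}J_t+L^2(\theta-t)$ is a nonnegative supermartingale, and for $\lambda>0$,

$$\mathbb P\Big(\sup_{t\le\theta}e^{-\int_0^t\chi}J_t>\lambda\Big)\le\frac{L^2\theta}{\lambda}.$$

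This bound does not depend on $\varepsilon$, and $J$ increases as $\varepsilon\downarrow0$. It follows that

$$|D_t|_K\le C(\omega)\sqrt{v_t},\qquad t\le\theta. \tag{15}$$

**Step 2: $v$ vanishes.** Let $N_t=\int_0^t\langle u^1-u^2,dV\rangle$, so that $\langle N\rangle=v$. Subtracting the two copies of (13) gives, for rational $t$,

$$N_t=\log\frac{k(t,Y_t^1)}{k(t,Y_t^2)}+\int_0^t[c(Y^1)-c(Y^2)]dr-\frac12\int_0^t\langle u^1-u^2,u^1+u^2\rangle_K\,dr.$$

Fix $\theta'<\theta$, and consider $t\le\theta'$ with $v_t$ so small that (15) gives $|D_t|_K<1$. Each of the three terms is at most $C(\omega)\sqrt{v_t}$ in absolute value. For the first, apply Lemma C.4 in both directions, together with (14) and (15). For the second, use (10), (15) and monotonicity of $v$. For the third, use Cauchy–Schwarz.

By continuity, $|N_t|\le C(\omega)\sqrt{v_t}$ for all $t\le\theta'$ with $v_t$ sufficiently small. By the Dambis–Dubins–Schwarz theorem, $N_t=\mathsf b(v_t)$ for a real Brownian motion $\mathsf b$ on an extension of the space. On $\{v_{\theta'}>0\}$, the continuous function $v$ takes every small positive value. On that event,

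$$\limsup_{r\downarrow0}\frac{|\mathsf b(r)|}{\sqrt r}<\infty.$$

This has probability zero, by the law of the iterated logarithm. Hence $v_{\theta'}=0$ a.s., and (15) gives $Y^1=Y^2$ on $[0,\theta']$. Since $\theta'<\theta<T$ were arbitrary, (b) follows.

**Step 3: Strong existence.** We use the Yamada–Watanabe construction [25]. Take two copies of $\widehat X$ that are conditionally independent given $(\widehat X_0,V)$. The process $V$ remains a Wiener process in their joint filtration. Both copies are admissible, so they coincide by (b).

The conditional law of $\widehat X$ is therefore a point mass, and $\widehat X=\Phi(\widehat X_0,V)$ for a Borel map $\Phi$. This map is adapted, because $(\widehat X,V)_{[0,t]}$ is independent of the later increments of $V$.

If $\operatorname{Law}(Y_0)\ll\gamma$, then the law of $(Y_0,V)$ is absolutely continuous with respect to that of $(\widehat X_0,V)$. So $\Phi(Y_0,V)$ is again an admissible solution. This proves (c). $\square$

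### C.6 Proof of Corollary 3.2

Let $Y=\Phi(Y_0,V)$, and let $P^n$ be the law of $Y^n$ on $[0,\theta]$. Girsanov's formula gives

$$\operatorname{Ent}(P|P^n)=\frac12\mathbb E\int_s^T|u_t^n-u_t|_K^2(X_t)dt\to0.$$

By Pinsker's inequality, $P^n\to P$ in total variation. In particular, $\int_0^\theta|u^n-u|_K^2(Y^n)dr\to0$ in probability.

The common noise satisfies

$$V=\beta(Y^n)-\int u^n(Y^n)dr=\beta(Y)-\int u(Y)dr.$$

It follows that $(Y_0,V,Y^n)$ converges in law to $(Y_0,V,Y)$, with $V$ viewed in $C([0,\theta];\mathbb R^{\mathbb N})$.

Let $\mathsf d$ be the uniform distance on $C([0,\theta];H)$, truncated at $1$. Given $\varepsilon>0$, choose a continuous map $\Phi'$ with $\mathbb E\,\mathsf d(Y,\Phi'(Y_0,V))<\varepsilon$. Convergence in law gives $\limsup_n\mathbb E\,\mathsf d(Y^n,\Phi'(Y_0,V))\le\varepsilon$. Hence $\limsup_n\mathbb E\,\mathsf d(Y^n,Y)\le2\varepsilon$. $\square$
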